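\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{Invariance to Recoding Singles Out the Multiplicative\\ Instrumental Variable Model for Data Missing Not-at-Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable (IV) methods for outcomes missing not-at-random need an identifying assumption beyond validity of the instrument. Most such assumptions can fail when categories of the instrument or the outcome are merged or misclassified. The multiplicative IV model survives both operations, and we ask which other assumptions do. We treat a model as an arbitrary set of full data laws, with no smoothness, convexity, or exclusion restriction. A model closed under recoding identifies the outcome law if and only if it equates the nonrespondents' mean to an affine combination of the complete-case mean and the single-arm Wald ratio, with a weight depending only on the response rate. If the instrument is valid and selection bias is unrestricted, the weight is one and selection is multiplicative. The classification is a special case of a minimax theorem. In every model closed under recoding, identified or not, one such combination has at most twice the worst-case error of the best possible procedure, and the factor two is sharp. A finite-sample version holds up to constants. We also give a characterization that uses only deterministic merging of categories, show that rank conditions on the instrument offer no escape, and derive the corresponding result for treatment effects.
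\end{abstract}

\section{Introduction}

When nonresponse depends on an outcome, the distribution of that outcome cannot be recovered from the respondents alone. An instrumental variable (IV), which predicts response and is independent of the outcome, narrows the possibilities but usually leaves an interval \citep{manski1990}. Point identification therefore rests on a further assumption. \citet{heckman1979} assumed joint normality, \citet{tw2017} assumed that selection bias is homogeneous across levels of the instrument, and \citet{sun2018} studied response models such as a logistic model without instrument--outcome interaction. \citet{zhang2025}, building on \citet{liu2025} and \citet{lee2025}, assumed that the probability of nonresponse is a product of an instrument term and a confounder term. In their multiplicative IV (MIV) model, the mean of any function of the outcome among nonrespondents equals a single-arm Wald ratio.

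Each of these assumptions concerns the variables as they were coded, and the coding is often accidental. In the HIV survey analyzed by \citet{zhang2025}, interviewer age and experience were cut at their quartiles, and both are at best noisy measures of an interviewer's ability to persuade. The outcome is the result of an assay. A logistic model that is true for a three-category outcome can be false after two categories are merged, so two analysts making what they regard as the same assumption can report different probabilities for the same event. The MIV model has no such defect: if it holds, it continues to hold after any merging or nondifferential misclassification of either variable.

In this paper, we ask whether this property characterizes the model. We allow a model to be any set of full data laws and obtain the following results.
\begin{enumerate}
\item For finite tables, closure under deterministic merging forces the Wald formula, among identifying IV models that fit all monotone data with a binary instrument and do not rule out mild selection bias (Theorem~\ref{thm:merge}).
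\item In every model closed under recoding, including partially identified models, an affine combination of the complete-case mean and the Wald ratio is minimax within a sharp factor of two. A sample version is minimax within a constant factor, against the benchmark for instruments half as strong (Theorem~\ref{thm:minimax}).
\item At each response rate, the identifying models closed under recoding are thus contained in a one-parameter family (Corollary~\ref{cor:class}). The same identity is necessary for identification at a single law, whatever rank conditions it satisfies, once both variables carry any amount of noise (Theorem~\ref{thm:point}).
\item With arbitrary covariates, the MIV model is the largest identifying IV model that is closed under recoding and leaves selection bias unrestricted (Theorem~\ref{thm:unique}). This is a converse to the identification theorem of \citet{zhang2025}.
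\end{enumerate}
For the effect of treatment on the treated, the same reasoning leaves only the classical Wald formula, the MIV formula, and their affine combinations (Theorem~\ref{thm:causal}).

Our work is closest to that of \citet{goff2024} and \citet{nps2023}, who characterize what is identified under a given selection model with a given instrument. Here the model is the unknown, and it is determined by comparing codings. \citet{roth2023} ask when one particular assumption, parallel trends, is invariant to transformations of the outcome. The collapsibility of identity and log links \citep{gail1984} and the invariance of the Wald ratio to replacing a binary instrument by a proxy \citep{hernan2006} are well known. They account for the easy direction of our results. We are not aware of an earlier converse over arbitrary models.

Several ideas are borrowed. Characterization by invariance under Markov kernels goes back to \citet{cencov1982}. The first step in the proof of Theorem~\ref{thm:merge} is the argument used for linear opinion pools by \citet{aczel1980} and \citet{mcconway1981}. Theorem~\ref{thm:minimax} is modeled on the near-optimality of affine estimators over convex parameter sets \citep{donoho1994}. That result can fail without convexity \citep{cai2004}, and here closure under recoding takes the place of convexity. Averaging an IV estimator with an unadjusted one is also an established idea; see \citet{hansen2017}.

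Section~\ref{sec:model} defines recoding and the family of identities that arises from it. Section~\ref{sec:discrete} treats finite tables, and Section~\ref{sec:general} treats general instruments and outcomes. A numerical illustration and a discussion follow in Sections~\ref{sec:example} and~\ref{sec:discussion}. All proofs are in the supplementary material at the end.

\section{Selection Models and Recoding}\label{sec:model}

\subsection{Notations and Definitions}

Let $Y$ be the outcome, $R$ the response indicator, and $Z$ a fully observed variable that we call the instrument. Covariates are introduced in Section~\ref{sec:cov}. A \emph{law} is a distribution of $(Z,Y,R)$, with $Z$ and $Y$ in standard Borel spaces and $\pi=\PP(R=1)\in(0,1)$. Its \emph{observed law} consists of the distribution of $(Z,R)$ and the distribution of $(Z,Y)$ given $R=1$. A law is \emph{relevant} if $Z$ and $R$ are dependent, and \emph{biased} if $Y$ and $R$ are dependent.

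A \emph{model} $\M$ is any collection of laws, whose sample spaces may differ. It is an \emph{IV model} if $Y\ind Z$ under every member; we assume this only where stated. It is \emph{identifying} if any two relevant members with the same observed law give $Y$ the same distribution.

A \emph{recoding} replaces $(Z,Y,R)$ by $(Z',Y',R)$, where, given $(Z,Y,R)$, the variables $Z'$ and $Y'$ are drawn independently from Markov kernels $K_Z(Z,\cdot)$ and $K_Y(Y,\cdot)$. A model is \emph{stable} if it is closed under recoding. It is \emph{collapsible} if it is closed under the deterministic recodings $Z'=\phi(Z)$, $Y'=\psi(Y)$. An assumption that restricts only the joint law of $(Z,U,R)$ for a latent $U$, and leaves the law of $Y$ given $U$ arbitrary with $Y\ind(Z,R)\mid U$, is automatically closed under recoding of the outcome.

For bounded measurable functions $g=g(Z)$ and $h=h(Y)$, we write
\begin{align*}
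\beta(h)&=\EE(h\mid R=0), & \mu(h)&=\EE(h\mid R=1),\\
\Delta(\cdot)&=\EE(\,\cdot\mid R=0)-\EE(\,\cdot\mid R=1), & C(g,h)&=\Cov(g,h\mid R=1).
\end{align*}
The target is $\beta(h)$, the complete-case mean is $\mu(h)$, and $\Delta(h)$ is the selection bias. Direct calculation gives $\Cov(g,R)=-\pi(1-\pi)\Delta(g)$ and $\Cov[g,R\{h-\mu(h)\}]=\pi C(g,h)$. When $\Delta(g)\neq0$, the single-arm Wald ratio is therefore
\begin{equation}\label{eq:wald}
\delta_g(h)=\frac{\Cov(g,Rh)}{\Cov(g,R)}=\mu(h)-\frac{C(g,h)}{(1-\pi)\Delta(g)}.
\end{equation}
Taking $g$ to be the indicator of one level gives the generalized Wald ratio of \citet{zhang2025}.

\subsection{The Multiplicative Model and a One-Parameter Family}

The MIV model posits a latent $U$ with
\[
Y\ind(Z,R)\mid U,\qquad U\ind Z,\qquad \PP(R=0\mid Z,U)=a_1(Z)\,a_2(U)
\]
for nonnegative functions $a_1,a_2$. We treat relevance and positivity as separate from this definition. For $\lambda\in\RR$, consider the identity
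\begin{equation}\label{eq:W}
(1-\pi)\Delta(g)\Delta(h)+\lambda\,C(g,h)=0\quad\text{for all bounded }g,h. \tag{W$_\lambda$}
\end{equation}
For a relevant law, the functions with $\Delta(g)\ne0$ span all bounded functions. By \eqref{eq:wald}, the identity is then equivalent to
\[
\beta(h)=(1-\lambda)\,\mu(h)+\lambda\,\delta_g(h)\quad\text{whenever }\Delta(g)\ne0 .
\]

\begin{lemma}\label{lem:basic}
(i) For any function $\lambda:(0,1)\to\RR$, the laws satisfying (W$_{\lambda(\pi)}$) form a stable identifying model.

(ii) A law belongs to the MIV model if and only if it satisfies $Y\ind Z$ and (W$_1$). In particular, the MIV model is stable.

(iii) If $Y\ind Z$ and $\lambda\neq0$, then \eqref{eq:W} is equivalent to
\[
\PP(R=1\mid Z,Y)=\pi_Z+\pi_Y-\pi+\kappa\,(\pi_Z-\pi)(\pi_Y-\pi),\qquad \kappa=\frac1\pi-\frac{1}{\lambda\pi(1-\pi)},
\]
where $\pi_Z=\PP(R=1\mid Z)$ and $\pi_Y=\PP(R=1\mid Y)$.
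\end{lemma}

Part (iii) is the one-degree-of-freedom interaction model of \citet{tukey1949}. The value $\lambda=0$ gives complete-case analysis, $\lambda=1$ gives the MIV model, and $\lambda=1/(1-\pi)$ gives the additive IV model of \citet{wang2018}. A product form for the probability of \emph{response} has $\kappa=1/\pi$, the one value that no finite $\lambda$ attains.

\section{Characterization for Discrete Variables}\label{sec:discrete}

In this section $Z$ and $Y$ take finitely many values, and only deterministic merging is used. Write $\nu_z(B)=\PP(Y\in B,R=1\mid Z=z)$ and $\pi_z=\PP(R=1\mid Z=z)$. We call an observed law \emph{monotone} if $0<\pi_z<1$ for all $z$ and, for any two levels, either $\nu_z\le\nu_{z'}$ or $\nu_{z'}\le\nu_z$. This ordering is the testable implication of the monotonicity condition of \citet{imbens1994}.

Some richness must be required, since the finitely many collapses of one generic table already form a collapsible identifying model.

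\begin{assumption}[monotone data are not refuted]\label{as:fit}
Every relevant monotone observed law with a binary instrument and a three-valued outcome is the observed law of a member of $\M$.
\end{assumption}

\begin{assumption}[mild bias is allowed]\label{as:mild}
For every distribution of $(Z,R)$ on $\{1,2,3\}\times\{0,1\}$ with positive cells, $\M$ contains biased laws with this margin and a binary outcome, arbitrarily close to the law in which $Y$ is a fair coin independent of $(Z,R)$.
\end{assumption}

Neither assumption says how the nonrespondents are to be filled in. The MIV model satisfies both. For the first, give nonrespondents in both arms the distribution $(\nu_1-\nu_0)/(\pi_1-\pi_0)$. For the second, take a fair $Y$ independent of $Z$ and nonresponse probabilities $(1-\pi_z)(1\pm\epsilon)$.

\begin{theorem}\label{thm:merge}
Let $\M$ be collapsible and identifying, and let Assumptions~\ref{as:fit} and~\ref{as:mild} hold. There is a function $\lambda:(0,1)\to(0,1]$ such that every relevant finite table in $\M$ with a monotone observed law satisfies (W$_{\lambda(\pi)}$). If $\M$ is an IV model, then $\lambda\equiv1$, and every such table belongs to the MIV model.
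\end{theorem}

Thus every correction of this kind lies between the complete-case mean and the Wald ratio, and validity of the instrument selects the Wald ratio. No continuity or measurability of the identification formula is assumed.

One might prefer a model that fits all data compatible with a valid instrument, monotone or not. The next result shows that such a model cannot be collapsible, and that its answers can depend on the coding to the greatest extent possible.

\begin{proposition}\label{prop:imp}
Take a monotone observed law with binary $Z$ and $Y$, with $\pi_0<\pi_1$ and $\nu_0(\{y\})\ge1-\pi_1$ for $y=0,1$. Let $p$ be any point of the sharp IV bounds $[\nu_1(\{1\}),\,\nu_1(\{1\})+1-\pi_1]$ for $\PP(Y=1)$. Each outcome category can be split in two so that the refined observed law is compatible with $Y\ind Z$, and this independence alone forces the original category $1$ to have probability $p$. Hence no collapsible identifying IV model fits every observed law compatible with $Y\ind Z$.
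\end{proposition}

\section{Extension to General Instrumental Variables}\label{sec:general}

We now allow arbitrary instruments and outcomes and require stability. Assumptions~\ref{as:fit} and~\ref{as:mild} are no longer needed.

\subsection{Minimax Optimality of the Wald Family}

We first drop the requirement of identification. This admits sensitivity models, for example the stable model in which $\PP(R=0\mid Z,U)$ is only required to lie uniformly within $\epsilon$ of a product.

Fix $\pi$ and $0<s\le\min(\pi,1-\pi)$. Let $\mathcal P(s)$ be the set of triples $(P,g,h)$ such that $P\in\M$ has response rate $\pi$, the functions $g(Z)$ and $h(Y)$ take values in $[0,1]$, and
\[
\EE(g)=1/2,\qquad 4\Cov(g,R)\ge s .
\]
Thus $g$ splits the population into halves whose response rates differ by at least $s$. Suppose that $\mathcal P(s)$ is nonempty. The worst-case error of the Wald combination with weight $\lambda$ is
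\[
e(\lambda)=\sup_{\mathcal P(s)}\big|\beta(h)-(1-\lambda)\mu(h)-\lambda\delta_g(h)\big| .
\]
We compare it with the minimax risk
\[
\mathcal R_n(s)=\inf_{\hat\beta}\ \sup_{\mathcal P(s)}\ \EE\big|\hat\beta-\beta(h)\big| ,
\]
where $\hat\beta$ ranges over all estimators based on $n$ independent observations, with $\M$, $\pi$, $s$, $g$ and $h$ known. Define $\mathcal R_\infty(s)$ in the same way when the whole observed law is known. It is half the largest width of an identified set.

Let $\PP_n$ denote the sample average and $\hat\mu$ the complete-case sample mean, set to $1/2$ if nobody responds. The sample version of the Wald combination is
\[
\hat\beta_\lambda=\hat\mu+\lambda\,\frac{\PP_n\{(g-1/2)R(h-\hat\mu)\}}{\max[\PP_n\{(g-1/2)R\},\,s/4]} .
\]

\begin{theorem}\label{thm:minimax}
Let $\M$ be any stable model.

(i) There is a $\lambda\in\RR$ with
\[
\mathcal R_\infty(s)\le e(\lambda)\le2\,\mathcal R_\infty(s).
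\]
For every $\pi$ and $s$, no constant smaller than $2$ works for all stable models.

(ii) Put $\sigma=1/(s\sqrt n)$ and
\[
\Psi_n=n^{-1/2}+\min_{\lambda}\{e(\lambda)+|\lambda|\sigma\}+e(0)\min(\sigma,1).
\]
There is a constant $L$, depending only on $\pi$, such that for every $n\ge1$,
\[
\inf_\lambda\ \sup_{\mathcal P(s)}\ \EE\big|\hat\beta_\lambda-\beta(h)\big|\le L\,\Psi_n
\qquad\text{and}\qquad \Psi_n\le L\,\mathcal R_n(s/2).
\]
\end{theorem}

The competing procedures may use every level of the instrument and the entire distribution of the outcome, in any nonlinear way. The model enters the Wald combination only through the single number $\lambda$.

\subsection{Classification of Identifying Models}

For an identifying model $\mathcal R_\infty(s)=0$, which yields a complete classification.

\begin{corollary}\label{cor:class}
A stable model is identifying if and only if there is a function $\lambda:(0,1)\to\RR$ such that all its relevant members satisfy (W$_{\lambda(\pi)}$). For a model that is only collapsible and identifying, such a function exists for the relevant members under which $Z$ and $Y$ are atomless.
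\end{corollary}

If $\lambda\neq0$, then \eqref{eq:W} requires $\delta_g(h)$ to be the same for every $g$. This is the overidentifying restriction of the MIV model. Data that violate it therefore refute every stable identifying model that attributes any selection bias to them.

Corollary~\ref{cor:class} demands identification for every relevant instrument, including weak binary ones. Many methods claim identification only under a completeness, rank or support condition. The next theorem assumes identification at just one law. Call $P\in\M$ \emph{noisy} if it is the recoding of some $P^\circ\in\M$ by kernels satisfying
\[
K_Z(z^\circ,\cdot)\ge\epsilon P_Z,\qquad K_Y(y^\circ,\cdot)\ge\epsilon P_Y\qquad\text{for all }z^\circ,y^\circ,
\]
for some $\epsilon>0$, where $P_Z$ and $P_Y$ are the marginals of $P$. Finite misclassification matrices with positive entries qualify. So does replacing each variable, with arbitrarily small probability, by an independent copy.

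\begin{theorem}\label{thm:point}
Let $\M$ be stable, and let $P\in\M$ be noisy and biased. If all members of $\M$ with the same observed law as $P$ give $Y$ the same distribution, then $P$ is relevant and satisfies \eqref{eq:W} for some $\lambda\neq0$.
\end{theorem}

When the identity fails, the proof constructs a competing law from the same $P^\circ$ by an arbitrarily small change in the two kernels. Identification then fails even if the noise-free law is known exactly.

\subsection{Covariates and Uniqueness of the Multiplicative Model}\label{sec:cov}

Now let a law describe $(X,Z,Y,R)$, where $X$ is fully observed, takes values in a standard Borel space, and satisfies $0<\PP(R=1\mid X)<1$. Recoding leaves $X$ unchanged, and the kernels may depend on $X$. Relevance is required given almost every value of $X$, and identification refers to the law of $(X,Y)$. The IV and MIV conditions are conditional on $X$, as in \citet{zhang2025}.

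Those authors emphasize that their model does not restrict the degree of selection bias. We need only one consequence of this property: the model must allow a category of the outcome that always responds.

\begin{assumption}[unrestricted selection bias]\label{as:unres}
For each distribution of $(X,R)$ occurring in $\M$, there is a relevant member with that margin and a binary outcome such that $\PP(Y=1\mid X)>0$ almost surely and $\PP(Y=1,R=0)=0$.
\end{assumption}

\begin{theorem}\label{thm:unique}
The MIV model is a stable identifying IV model that satisfies Assumption~\ref{as:unres}. Conversely, every relevant member of any model with these properties belongs to the MIV model.
\end{theorem}

\subsection{Treatment Effects}

We again suppress covariates. Let $A=1-R$ be a treatment, let a law describe $(Z,A,Y^0,Y^1)$, and suppose that $(Z,A,Y)$ is observed, with $Y=Y^A$. Recoding applies the same kernel to both potential outcomes, and identification refers to the law of $Y^0$. There are now two arm means $\mu_a(h)=\EE\{h(Y)\mid A=a\}$ and two single-arm Wald ratios
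\[
\delta_{a}(h)=\frac{\Cov\{g,\mathbf 1(A=a)h(Y)\}}{\Cov\{g,\mathbf 1(A=a)\}},\qquad a=0,1 .
\]

\begin{theorem}\label{thm:causal}
Let $\M$ be stable and identifying, and fix the treatment rate. Suppose that at this rate $\M$ contains
\begin{enumerate}
\item[(a)] a relevant law under which, for some $g$, the functionals $\mu_0,\mu_1,\delta_0,\delta_1$ are linearly independent; and
\item[(b)] a law with binary $Z$, $0<\PP(Z=0)<1$, $Y^0\ind Z$ and $\PP(A=1\mid Z=0)=0$, under which $\mu_0,\mu_1,\delta_0$ are linearly independent.
\end{enumerate}
Then there is a $\tau\in\RR$ such that, for every relevant member with this treatment rate, every bounded $h$, and every bounded $g$ correlated with $A$,
\[
\EE\{h(Y^1)-h(Y^0)\mid A=1\}=(1-\tau)\{\mu_1(h)-\delta_0(h)\}+\tau\{\delta_1(h)-\delta_0(h)\}.
\]
\end{theorem}

Condition (b) says that the model accommodates a nondegenerate trial with one-sided noncompliance. The value $\tau=0$ gives the MIV formula of \citet{liu2025}. The value $\tau=1$ gives the classical Wald ratio, which identifies the effect on the treated under the homogeneity condition of \citet{robins1994}. The implied law of $Y^0$ among the treated is $\delta_0+\tau(\mu_1-\delta_1)$. If the measure $\mu_1-\delta_1$ is nonzero and singular to $\delta_0$, this can be nonnegative only for $\tau=0$.

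\section{Numerical Illustration}\label{sec:example}

Table~\ref{tab:ex} gives a law with a valid binary instrument. The odds ratio between instrument and response is $6$ in each outcome category, so the logistic model without interaction holds, and $\PP(Y=2)=1/2$.

\begin{table}[ht]
\centering
\caption{A logistic response mechanism that does not survive merging.\label{tab:ex}}
\begin{tabular}{lccc}
\toprule
& $y=1$ & $y=2$ & $y=3$\\
\midrule
$\PP(Y=y)$ & 0.30 & 0.50 & 0.20\\
$\PP(R=1\mid Z=0,Y=y)$ & 0.10 & 0.40 & 0.60\\
$\PP(R=1\mid Z=1,Y=y)$ & 0.40 & 0.80 & 0.90\\
$\nu_0(\{y\})$ & 0.03 & 0.20 & 0.12\\
$\nu_1(\{y\})$ & 0.12 & 0.40 & 0.18\\
\bottomrule
\end{tabular}
\end{table}

An analyst who records only whether $Y=2$ sees $\nu_0=(0.20,0.15)$ and $\nu_1=(0.40,0.30)$. The ratio $\nu_1/\nu_0$ is $2$ in both categories. With a common odds ratio this forces response to be independent of the outcome, so the logistic analysis now returns $4/7$.

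The MIV formula returns $0.40+0.30\times0.20/0.35=4/7$ under both codings. It is wrong in this example, because the law is not multiplicative. Stability guarantees that different analyses agree, and it does not guarantee that they are correct.

\section{Discussion}\label{sec:discussion}

The product form in the MIV model was proposed as a description of independent mechanisms of action. Our results give it a second justification: it is the only way to obtain point identification from a valid instrument while leaving both the selection bias and the coding unrestricted. Adopting a different identifying assumption commits the analyst either to limiting selection bias or to the claim that a particular coding is the right one. The results also suggest $\lambda$ as a sensitivity parameter, since it has the same meaning under every coding.

Three limitations should be noted. First, our proofs merge categories without regard to order, and we have not classified models that are closed only under merging of adjacent categories. Second, Theorem~\ref{thm:minimax} concerns worst-case risk. A many-valued instrument can still improve efficiency at a particular law, and the best $\lambda$ depends on the model, the response rate, the strength and the sample size. Third, we recode a vector of instruments jointly. If its components may only be recoded separately, and identification may rely on several of them at once, further stable models may exist.

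\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:basic}}

(i) Write $Kf(x)=\int f(x')K(x,dx')$. Recoding preserves $\pi$, and the recoded law has $\Delta'(g)=\Delta(K_Zg)$, $\Delta'(h)=\Delta(K_Yh)$ and $C'(g,h)=C(K_Zg,K_Yh)$. Hence \eqref{eq:W} is preserved. For a relevant law, the identity expresses $\beta(h)$ through the observed law.

(ii) If $Y\ind Z$, then
\begin{equation}\label{eq:c0}
\Cov[g,R\{h-\beta(h)\}]=-\Cov[g,(1-R)\{h-\beta(h)\}]=-(1-\pi)\Cov(g,h\mid R=0).
\end{equation}
The left side equals $\pi\{C(g,h)+(1-\pi)\Delta(g)\Delta(h)\}$. So, given $Y\ind Z$, identity (W$_1$) is equivalent to $Y\ind Z\mid R=0$. In the MIV model $(U,Y)\ind Z$ and $\PP(R=0\mid Z,Y)=a_1(Z)\EE\{a_2(U)\mid Y\}$, which gives both independences. Conversely, the two independences give $\PP(R=0\mid Z,Y)=(1-\pi_Z)(1-\pi_Y)/(1-\pi)$, so the MIV model holds with $U=Y$. Stability follows because recoding preserves $Y\ind Z$.

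(iii) It suffices to consider $g$ and $h$ with mean zero. For these, $\Delta(g)=-\EE(Rg)/\{\pi(1-\pi)\}$, likewise for $h$, and $\EE(Rgh)=\pi C(g,h)+\EE(Rg)\EE(Rh)/\pi$. Thus \eqref{eq:W} is equivalent to $\EE(Rgh)=\kappa\,\EE(Rg)\EE(Rh)$. Under independence, this says that the doubly centered part of $\PP(R=1\mid Z,Y)$ is $\kappa(\pi_Z-\pi)(\pi_Y-\pi)$. \qed

\section{Proofs for Section~\ref{sec:discrete}}

\subsection{Proof of Theorem~\ref{thm:merge}}

Fix $\pi$ throughout.

\emph{Step 1: merging outcome categories.} Fix a distribution of $(Z,R)$ with binary $Z$ and $0<\pi_0<\pi<\pi_1<1$. Under a monotone observed law, give each set $B$ of outcomes the coordinates
\[
x=\nu_0(B)/\pi_0,\qquad y=\{\nu_1(B)-\nu_0(B)\}/(\pi_1-\pi_0).
\]
Collapse $Y$ to the indicator of $B$. Identification shows that $\PP(Y\in B\mid R=0)=\Phi(x,y)$ for a function $\Phi$ common to all such members of $\M$. By Assumption~\ref{as:fit}, $\Phi$ is defined on all of $[0,1]^2$.

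Let $u$, $u'$ and $u+u'$ lie in $[0,1]^2$. Assumption~\ref{as:fit} supplies a member whose three categories have coordinates $u$, $u'$ and $(1,1)-u-u'$. Hence $\Phi(u+u')=\Phi(u)+\Phi(u')$. Since $\Phi\ge0$, it is monotone in each coordinate and therefore linear. Since $\Phi(1,1)=1$,
\[
\Phi(x,y)=(1-\omega)x+\omega y\quad\text{for some }\omega\in[0,1].
\]
The Wald ratio of $B$ is $y$. Its complete-case probability is $(1-\theta)x+\theta y$, where $\theta=1-\pi_0/\pi$. All these members therefore satisfy \eqref{eq:W} with
\begin{equation}\label{eq:range}
\lambda=\frac{\omega-\theta}{1-\theta}\in\Big[-\frac{\theta}{1-\theta},\,1\Big].
\end{equation}
So far $\lambda$ may depend on the distribution of $(Z,R)$.

\emph{Step 2: merging instrument levels.} For a set $S$ of levels, put
\[
v(S)=(v_1,v_0)=\big(\PP(Z\in S\mid R=1),\ \PP(Z\in S\mid R=0)\big).
\]
This vector determines the distribution of $(\mathbf 1_S(Z),R)$, and $\Delta(\mathbf 1_S)=v_0-v_1$. Step 1 defines $\lambda(v)$ for every $v\in(0,1)^2$ off the diagonal, and swapping labels gives $\lambda((1,1)-v)=\lambda(v)$.

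Fix a three-level margin with positive cells. At the limiting law in Assumption~\ref{as:mild}, each relevant dichotomy of $Z$ has strictly ordered measures $\nu$. Hence $\M$ contains a biased law with this margin for which all relevant dichotomies are monotone. Choose $h$ with $\Delta(h)\ne0$. By Step 1, each relevant dichotomy $S$ satisfies
\[
(1-\pi)(v_0-v_1)\Delta(h)+\lambda(v)\,C(\mathbf 1_S,h)=0,\qquad v=v(S).
\]
Every off-diagonal $v$ arises in this way, so $\lambda(v)\neq0$. Put $\varphi(v)=(v_0-v_1)/\lambda(v)$. Because $C(\mathbf 1_S,h)$ is additive in $S$,
\begin{equation}\label{eq:cauchy}
\varphi(v+v')=\varphi(v)+\varphi(v')
\end{equation}
whenever $v$, $v'$ and $v+v'$ lie in $(0,1)^2$ off the diagonal.

Restrict $\varphi$ to the triangle $T=\{0<v_1<v_0<1\}$. It extends additively to the cone $\{0<v_1<v_0\}$ by $v\mapsto k\varphi(v/k)$ for any large integer $k$. Taking differences extends it to an additive function $F$ on $\RR^2$. If $F$ were not linear, its graph would be a rational vector space containing three vectors independent over $\RR$, and so would be dense in $\RR^3$. But $\lambda\le1$, so the graph misses the open set $\{(v,r):v\in T,\ 0<r<v_0-v_1\}$. Hence $F$ is linear.

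Apply \eqref{eq:cauchy} with $v=(0.1,0.4)$ and $v'=(0.2,0.1)$. Both $v$ and $v+v'$ lie in $T$, so $\varphi(v')=F(v')$. The symmetry of $\lambda$ gives $\varphi(v')=-F((1,1)-v')$. Therefore $F(1,1)=0$, so $F$ is a multiple of $v_0-v_1$ and $\lambda(v)$ is a nonzero constant. Letting $\theta\to0$ in \eqref{eq:range} shows that this constant lies in $(0,1]$.

\emph{Step 3: more than two levels.} Take a relevant member with a monotone observed law, and order its levels by $\nu_z$. Every nonempty proper upper set $S$ gives a relevant monotone dichotomy, so \eqref{eq:W} holds for $g=\mathbf 1_S$. These indicators and the constants span all functions of $Z$.

\emph{Step 4: valid instruments.} Suppose that $\M$ is an IV model. In Step 1, take $B$ with $(x,y)=(0,1)$. Then
\[
\pi-\pi_0+(1-\pi)\omega=\PP(Y\in B)=\PP(Y\in B\mid Z=1)\ge\nu_1(B)=\pi_1-\pi_0 .
\]
Let $\pi_1\to1$ with $\pi$ and $\pi_0$ fixed, adjusting $\PP(Z=1)$. The number $\omega=\theta+\lambda(1-\theta)$ does not change, so $\omega=1$ and $\lambda=1$. Lemma~\ref{lem:basic}(ii) completes the proof. \qed

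\subsection{Proof of Proposition~\ref{prop:imp}}

A distribution $F$ for $Y$ is compatible with the observed law and $Y\ind Z$ exactly when $F\ge\nu_0$ and $F\ge\nu_1$. This gives the stated bounds. Put $d_1=p-\nu_1(\{1\})$ and $d_0=1-\pi_1-d_1$. Split category $y$ into two categories with masses $(\nu_0,\nu_1)$ equal to
\[
(d_y,\,0)\qquad\text{and}\qquad\big(\nu_0(\{y\})-d_y,\ \nu_1(\{y\})\big).
\]
These are nonnegative by hypothesis. The larger of the two masses, summed over the four categories, equals $d_0+d_1+\pi_1=1$. There is thus exactly one compatible $F$, and it gives the original category $1$ probability $d_1+\nu_1(\{1\})=p$. A collapsible IV model fitting the refinements for two values of $p$ would not be identifying. \qed

\section{Proofs for Section~\ref{sec:general}}

\subsection{A Canonical Recoding}

For $(P,g,h)\in\mathcal P(s)$, write
\[
\mu=\mu(h),\qquad b=\beta(h)-\mu,\qquad w=\delta_g(h)-\mu,\qquad D=\Cov(g,R).
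\]
Then $e(\lambda)=\sup|b-\lambda w|$. Replacing $h$ by $1-h$ changes the signs of $b$ and $w$, so the supremum can be restricted to $w\ge0$.

Let $0<s'\le s$, and let $m,t$ be such that $m+t(h-\mu)$ takes values in $[0,1]$. Recode to Bernoulli variables $Z'$ and $Y'$ with success probabilities
\begin{equation}\label{eq:canon}
\frac12+\frac{s'}{4D}\Big(g-\frac12\Big)\qquad\text{and}\qquad m+t(h-\mu).
\end{equation}
Then $Z'$ is a fair coin, $\Cov(Z',R)=s'/4$, $\EE\{R(Y'-m)\}=0$, and $\Cov\{Z',R(Y'-m)\}=s'tw/4$. With the upper sign for $Z'=1$,
\begin{equation}\label{eq:obs}
\PP(R=1\mid Z')=\pi\pm\frac{s'}2,\qquad
\PP(R=1,Y'=1\mid Z')=\Big(\pi\pm\frac{s'}2\Big)m\pm\frac{s'tw}{2},
\end{equation}
while the target becomes
\begin{equation}\label{eq:target}
\EE(Y'\mid R=0)=m+tb .
\end{equation}
By stability, the recoded law, with the identity functions for $g$ and $h$, belongs to $\mathcal P(s')$. Its observed law depends on the original triple only through $tw$.

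\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Part (i).} The bound $\mathcal R_\infty(s)\le e(\lambda)$ holds for every $\lambda$, because $\mu+\lambda w$ is a function of the observed law. Put $r=2\mathcal R_\infty(s)$. Two recoded laws with $s'=s$ and the same observed law have targets within $r$ of each other. We show that the sets $I=\{\lambda:|b-\lambda w|\le r\}$ have a common point.

If $w=0$, compare $(m,t)=(\mu,1)$ with $(\mu,0)$. This gives $|b|\le r$, so $I=\RR$. For two triples with $w_1,w_2>0$, take
\begin{equation}\label{eq:t}
t_1=\frac{w_2}{w_1+w_2},\qquad t_2=\frac{w_1}{w_1+w_2},\qquad m=t_1\mu_1+t_2\mu_2 .
\end{equation}
These choices are admissible, since $m+t_1(h_1-\mu_1)=t_1h_1+t_2\mu_2\in[0,1]$, and likewise for the second triple. As $t_1w_1=t_2w_2$, the observed laws \eqref{eq:obs} coincide. Hence $|t_1b_1-t_2b_2|\le r$, that is,
\begin{equation}\label{eq:helly}
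\Big|\frac{b_1}{w_1}-\frac{b_2}{w_2}\Big|\le\frac r{w_1}+\frac r{w_2}.
\end{equation}
This says that the two compact intervals $I$ intersect. Pairwise intersecting compact intervals have a common point $\lambda$, and this point satisfies $e(\lambda)\le r$.

For sharpness, fix $\epsilon\in(0,1/2)$. Take two binary laws of the form \eqref{eq:obs} with $s'=s$, $t=1$ and the same small $w>0$. In the first, let $m=\epsilon$ and let every nonrespondent have outcome $1$. In the second, let $m=1-\epsilon$ and let every nonrespondent have outcome $0$. Let $\M$ consist of all their recodings. The two biases are $\pm(1-\epsilon)$, so $e(\lambda)\ge1-\epsilon$ for all $\lambda$. The constant guess $1/2$ shows that $\mathcal R_\infty(s)\le1/2$.

\emph{Part (ii), upper bound.} Below, $L$ denotes constants depending only on $\pi$. Given $n_1$ respondents, the mean absolute error of $\hat\mu$ is at most $(n_1+1)^{-1/2}$. Since $\EE\{(n_1+1)^{-1}\}\le1/(n\pi)$, we have $\EE|\hat\mu-\mu|\le(n\pi)^{-1/2}$.

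Let $\hat N$ and $\hat D\ge s/4$ be the numerator and the truncated denominator in $\hat\beta_\lambda$. We have $\EE\{(g-1/2)R(h-\mu)\}=Dw$, and truncation moves the denominator toward $D$ because $D\ge s/4$. All summands are bounded, so $\EE|\hat N-Dw|$ and $\EE|\hat D-D|$ are at most $Ln^{-1/2}$. Moreover,
\[
|\hat N/\hat D-w|\le(4/s)\big(|\hat N-Dw|+|w|\,|\hat D-D|\big),\qquad |\lambda w|\le e(0)+e(\lambda).
\]
Therefore
\[
\EE|\hat\beta_\lambda-\beta(h)|\le e(\lambda)+L\big[n^{-1/2}+|\lambda|\sigma+\{e(0)+e(\lambda)\}\sigma\big].
\]
This proves the bound when $\sigma\le1$. When $\sigma>1$, the choice $\lambda=0$ has risk at most $e(0)+Ln^{-1/2}$.

\emph{Part (ii), lower bound.} Use recodings \eqref{eq:canon} with $s'\in[s/2,s]$ and $m+t(h-\mu)\in[1/4,3/4]$. All six cells of the observed law then have probability at least $\min(\pi,1-\pi)/16$. Call two such laws \emph{close} if each of $s'$, $m$ and $s'tw$ differs between them by at most $n^{-1/2}$. By \eqref{eq:obs}, close laws have chi-squared divergence, and hence Kullback--Leibler divergence $\mathrm{KL}$, at most $L/n$.

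For two laws with targets $\beta$ and $\beta'$, any estimator has risk at least $|\beta-\beta'|\exp(-n\,\mathrm{KL})/4$ under one of them. This follows from the triangle inequality and the bound $\int\min(dQ,dQ')\ge\exp\{-\mathrm{KL}(Q,Q')\}/2$ \citep[Lemma 2.6]{tsybakov2009}. Thus the targets of close laws differ by at most $r=L\mathcal R_n(s/2)$. We apply this to four kinds of pairs, with $s'=s$ and $m=1/2$ unless stated otherwise.
\begin{enumerate}
\item Take $t=0$, with $m=1/2$ and $m=1/2+n^{-1/2}/4$. This gives $n^{-1/2}\le4r$.
\item For two triples with $w_1,w_2>0$, use $t_1/4$ and $t_2/4$, with $t_1,t_2$ from \eqref{eq:t}. This gives \eqref{eq:helly} with $4r$ in place of $r$.
\item For one triple with $w\ge0$, compare $t=\sigma/\{4(w+\sigma)\}$ with $t=0$. The laws are close because $stw\le s\sigma=n^{-1/2}$. This gives $|b|\le4r(1+w/\sigma)$, so $\{\lambda:|b-\lambda w|\le4r\}$ meets $\{\lambda:|\lambda|\sigma\le4r\}$.
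\item Put $u=\min(\sigma,1)/2$, and compare $(s',t)=(s,(1-u)/4)$ with $((1-u)s,1/4)$. The values of $s'tw$ agree and $us\le n^{-1/2}$. This gives $|b|u/4\le r$, so $e(0)\min(\sigma,1)\le8r$.
\end{enumerate}
By items 2 and 3 and the interval argument of part (i), some $\lambda$ has $e(\lambda)\le4r$ and $|\lambda|\sigma\le4r$. Adding the bounds gives $\Psi_n\le20r$. \qed

\subsection{Proof of Corollary~\ref{cor:class}}

Sufficiency is Lemma~\ref{lem:basic}(i). For necessity, fix a response rate at which $\M$ has a relevant member. By Theorem~\ref{thm:minimax}(i), the set of $\lambda$ with $e(\lambda)=0$ is nonempty for each small $s$. It is a single point or all of $\RR$, and it shrinks as $s$ decreases. Hence one $\lambda$ works for all $s$. Every bounded $g$ with $\Delta(g)\neq0$ and every bounded $h$ become admissible for some $s$ after affine rescaling, so \eqref{eq:W} holds.

For the last claim, note that the argument used only recodings into binary variables. We use Lyapunov's theorem in the following form \citep{dww1951}: for finite atomless measures $m_1,\dots,m_k$ and measurable $f$ with values in $[0,1]$, there is a set $S$ with $m_j(S)=\int f\,dm_j$ for all $j$. Let $g$ and $h$ be the success probabilities of a binary recoding of an atomless law. Applying the theorem to the four measures $\PP(Z\in\cdot,R=j)$ and $\EE\{h\,\mathbf 1(Z\in\cdot,R=j)\}$, $j=0,1$, replaces $g$ by an indicator without changing the recoded law. The same step then replaces $h$ by an indicator. So a collapsible model contains all binary recodings of its atomless members, and the proof applies to those members. \qed

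\subsection{Proof of Theorem~\ref{thm:point}}

Let $g(Z)$ and $h(Y)$ be bounded, with mean zero given $R=1$. Let $\xi$ and $\zeta$ be signed measures of total mass zero with bounded densities relative to $P_Z$ and $P_Y$. Because $P$ is noisy,
\[
K_Z(z^\circ,\cdot)+t\,K_Zg(z^\circ)\,\xi\qquad\text{and}\qquad K_Y(y^\circ,\cdot)+t'\,K_Yh(y^\circ)\,\zeta
\]
are Markov kernels for all small $|t|$ and $|t'|$. They recode $P^\circ$ into a law $P'\in\M$ under which, for bounded $f(Z)$ and $k(Y)$,
\[
\EE'(fk\mid R)=\EE\big[\{f+t\xi(f)g\}\{k+t'\zeta(k)h\}\mid R\big].
\]
The marginals of $Z$ and $Y$ given $R=1$ are unchanged, and
\begin{align*}
\Delta'(f)&=\Delta(f)+t\xi(f)\Delta(g),\qquad \Delta'(k)=\Delta(k)+t'\zeta(k)\Delta(h),\\
C'(f,k)&=C(f,k)+t\xi(f)C(g,k)+t'\zeta(k)C(f,h)+tt'\xi(f)\zeta(k)C(g,h).
\end{align*}
If $\Delta'(f)=\Delta(f)$ for all $f$ and $C'=C$, the observed law is unchanged. Identification then forces $\Delta'(k)=\Delta(k)$ for all $k$. Centering $g$ and $h$ does not affect $\Delta$ or $C$, so it entails no loss of generality below.

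First take any $g$ with $\Delta(g)=0$, and take $h$ with $\Delta(h)\neq0$, which exists because $P$ is biased. Choose $\xi=C(\cdot,h)$ and $\zeta=C(g,\cdot)$. These have mass zero and densities bounded by $\|h\|_\infty/\pi$ and $\|g\|_\infty/\pi$. Then
\[
C'(f,k)-C(f,k)=\{t+t'+tt'C(g,h)\}\,\xi(f)\zeta(k),
\]
which vanishes for $t=-t'/\{1+t'C(g,h)\}$. The observed law is unchanged, so $C(g,\cdot)=0$. Since this holds whenever $\Delta(g)=0$, we have $C(f,k)=\Delta(f)c(k)$ for a linear functional $c$. If $P$ is not relevant, we take $c=0$.

Next take any $h$ with $c(h)=0$. Set $t=0$ and $\zeta(k)=\Delta(k)$, a measure of mass zero with density bounded by $1/\min(\pi,1-\pi)$. The observed law is again unchanged, so $\Delta(k)\Delta(h)=0$ for all $k$, and hence $\Delta(h)=0$. Thus, on functions of $Y$, the kernel of $c$ lies in the kernel of $\Delta$, and $\Delta(k)=\gamma c(k)$ for a constant $\gamma$. As $P$ is biased, $\gamma\ne0$ and $c\ne0$. Therefore $P$ is relevant, and \eqref{eq:W} holds with $\lambda=-(1-\pi)\gamma$. \qed

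\subsection{Proof of Theorem~\ref{thm:unique}}

All moments in this proof are conditional on $X$. The MIV model is stable and identifying by the conditional version of Lemma~\ref{lem:basic}. For Assumption~\ref{as:unres}, let $Y$ be a fair coin among respondents and zero among nonrespondents. Let $Z$ be a fair coin independent of $(X,Y)$, and set $\PP(R=0\mid Z,Y,X)=\PP(R=0\mid Y,X)\{1\pm\epsilon(X)\}$ for a sufficiently small $\epsilon(X)>0$.

For the converse, let $P\in\M$ be relevant. Let $P^*$ be the member supplied by Assumption~\ref{as:unres} with the same $(X,R)$ margin. Under $P^*$, take $g^*=\PP(R=1\mid Z,X)$ and $h^*=Y$. Relevance gives $D^*=\Cov(g^*,R\mid X)>0$. Since $Rh^*=h^*$ is independent of $Z$ given $X$, the Wald ratio is zero, as is the nonrespondents' mean. Hence $b^*=w^*=-\mu^*\neq0$.

Under $P$, take any $g(Z,X)$ and $h(Y)$ with values in $[0,1]$ and with $D=\Cov(g,R\mid X)>0$. Define the measurable functions of $X$
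\[
u=\frac{D^*}{2(D+D^*)},\qquad u^*=\frac{D}{2(D+D^*)},\qquad t=\frac{|w^*|}{2(|w|+|w^*|)},\qquad t^*=\frac{tw}{w^*}.
\]
All four are at most $1/2$ in absolute value, and $t>0$. Recode $P$ to Bernoulli variables with success probabilities $1/2+u\{g-\EE(g\mid X)\}$ and $1/2+t(h-\mu)$. Recode $P^*$ in the same way with the starred quantities. Since $uD=u^*D^*>0$ and $tw=t^*w^*$, the calculation in \eqref{eq:obs} shows that the recoded laws are relevant and have the same observed law. By identification and \eqref{eq:target}, $tb=t^*b^*=t^*w^*=tw$. Thus $b=w$, that is,
\begin{equation}\label{eq:cond}
\Cov[g,R\{h-\beta(h)\}\mid X]=0\quad\text{almost surely}.
\end{equation}

This applies to $g_0=\PP(R=1\mid Z,X)$, whose covariance $D_0$ with $R$ lies in $(0,1/4]$. For any $f(Z)$ with values in $[0,1]$, it also applies to $(1-D_0)g_0+D_0f$, whose covariance with $R$ is at least $D_0/2$. By linearity, \eqref{eq:cond} holds with $f$ in place of $g$. Apply \eqref{eq:c0} to the indicators of countable generating algebras to obtain $Y\ind Z\mid R=0,X$. As in Lemma~\ref{lem:basic}(ii), the MIV model holds with $U=Y$. \qed

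\subsection{Proof of Theorem~\ref{thm:causal}}

For a relevant member, a bounded $g$ correlated with $A$, and a bounded $h$, put
\[
v(h)=(\delta_0-\mu_0,\ \mu_1-\mu_0,\ \mu_1-\delta_1)(h),\qquad d(h)=\EE\{h(Y^0)\mid A=1\}-\delta_0(h).
\]
Rescale $g$ and apply \eqref{eq:canon} with $m=1/2$ and $\mu=\mu_0(h)$, using the same kernel for both potential outcomes. The recoded observed law is determined by $s'$, the two arm means and the two Wald ratios, and hence by $s'$ and $tv(h)$. The recoded value of $d$ is $td(h)$. Any two triples can be recoded with the same small $s'$ and $t>0$. By identification, triples with equal $v$ therefore have equal $d$.

For the law in (a), the linear map $h\mapsto v(h)$ is onto $\RR^3$, and the linear functional $d$ vanishes on its kernel. So $d=\ell^\top v$ for that law and some $\ell\in\RR^3$. Every other triple shares its value of $v$ with a triple from that law, so $d=\ell^\top v$ holds for all triples.

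For the law in (b), nobody is treated when $Z=0$, so $\delta_1=\mu_1$. Since $Y^0\ind Z$,
\[
\delta_0(h)=\frac{\EE\{(1-A)h(Y^0)\mid Z=1\}-\EE\{h(Y^0)\mid Z=1\}}{-\PP(A=1\mid Z=1)}=\EE\{h(Y^0)\mid A=1\}.
\]
Thus $d=0$, while $v$ ranges over $\RR^2\times\{0\}$. It follows that $\ell=(0,0,\tau)$ for some $\tau$, and
\[
\EE\{h(Y^0)\mid A=1\}=\delta_0(h)+\tau\{\mu_1(h)-\delta_1(h)\}
\]
for every triple. Subtracting this from $\mu_1(h)$ gives the result. \qed

\end{document}
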